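# Stability without well-posedness in strictly convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study strictly cone convex, weakly lower semicontinuous vector problems on separable weakly compact convex sets, for a closed normal ordering cone with nonempty interior. They are approximated from inside by convex problems, in the Mosco type convergence of Oppezzi and Rossi. We give an exact topological formula for the worst asymptotic distance of an efficient point from the approximating efficient sets. If the value space has finite dimension $d$, the efficient sets converge for all such approximations if and only if the well-posed efficient points are dense in the efficient set. For Hilbert domains the quantitative form of this statement has the sharp constant $\sqrt d$. For every infinite dimensional value space and every infinite dimensional superreflexive domain the equivalence fails: there is a stable quadratic problem with no well-posed efficient point. When the domain is Tsirelson's space, the equivalence holds for every value space.

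**Keywords** Vector optimization · Mosco convergence · Well-posedness · Covering dimension

**Mathematics Subject Classification** 49K40 · 49J45 · 90C29 · 54F45

## 1 Introduction

In [14] Oppezzi and Rossi extended Mosco convergence to functions with variable domains and values in a space ordered by a cone $C$, under the name of $M_C$-convergence. Their last statement, Theorem 3.23, asserts that efficient sets converge in the sense of Mosco when the limit function is strictly $C$-convex. Finite dimensional results of this kind are in [10], and the convergence of minimal values in infinite dimension is studied in [13].

In infinite dimension the strong half of that statement needs a further hypothesis, even for real valued functions (Example 2.6). We ask exactly which hypothesis is needed. We consider approximations from inside, a class which contains Ritz–Galerkin schemes and uniform convex perturbations of the objective.

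For one criterion the natural condition is Tikhonov well-posedness, whose equivalence with stability under perturbations is classical [4, 11]. Vector notions of well-posedness are studied in [3, 12, 15], and they serve as sufficient conditions for stability, see [1]. Necessity is less clear, because the approximating efficient set is free to reach a given point through any of its own points. We know of no earlier converse for the convergence of efficient sets with several criteria.

We show that the answer depends on the covering dimension of the efficient set and on the geometry of the domain. Under the assumptions of Definition 2.3, Theorem 3.5 identifies the worst asymptotic error at an efficient point. It is the distance by which the efficient set can be moved continuously away from that point with an arbitrarily small loss in the objective. Theorem 3.6 compares this error with a modulus of ill-posedness. It follows that, with finitely many criteria, stability is equivalent to the density of well-posed points in the efficient set (Theorem 3.7).

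The constant in this comparison can deteriorate with the dimension. By Lebesgue's covering theorem, a continuous family of approximate solutions may be forced to contain averages of many weakly small errors, and such averages can be small in norm. In Theorem 3.9 this effect gives the sharp constant in Hilbert spaces. With infinitely many criteria it gives, in every infinite dimensional superreflexive space, a stable problem which is ill-posed at all its efficient points. In Tsirelson's space averaging does not reduce norms in this way, and no such problem exists.

Our necessity results use perturbations of both the feasible set and the objective. We do not decide whether perturbing the feasible set alone would suffice. For infinitely many criteria we give one condition on the domain under which the equivalence holds and one under which it fails, and we do not claim that they cover all Banach spaces.

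## 2 Preliminaries and definitions

Throughout, $X$ and $Y\neq\{0\}$ are real Banach spaces, $C\subset Y$ is a closed convex pointed normal cone and $e\in \operatorname{int}C$. We write $y\le y'$ if $y'-y\in C$, and $y\ll y'$ if $y'-y\in\operatorname{int}C$. The set
$$K=\{\lambda\in Y^*:\ \lambda\ge0\text{ on }C,\ \lambda(e)=1\}$$
is convex and weak\* compact. Its elements are positive on $\operatorname{int}C$, and $y\geq0$ iff $\lambda(y)\ge0$ for all $\lambda\in K$. We use on $Y$ the equivalent norm $\|y\|=\max_{\lambda\in K}|\lambda(y)|$, for which $\|y\|\le\varepsilon$ iff $-\varepsilon e\le y\le\varepsilon e$.

**Definition 2.1** A *convex problem* is a pair $(E,f)$, where $E\subset X$ is nonempty, separable, convex and weakly compact, and $f:X\to Y$ is continuous and $C$-convex, that is
$$f(tz+(1-t)z')\le tf(z)+(1-t)f(z'),\qquad 0<t<1 .$$
A point $s\in E$ is *efficient* if $z\in E$ and $f(z)\le f(s)$ imply $f(z)=f(s)$. The set of efficient points is $\operatorname{Eff}(E,f)$.

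For a convex problem the weak topology of $E$ is metrizable, the sets $\{z\in E:f(z)\le y\}$ are convex and weakly compact, and $f(E)+C$ is convex. Each $\lambda\circ f$, $\lambda\in K$, is weakly lower semicontinuous.

We write $A=M\text{-}\lim A_n$ if every point of $A$ is a norm limit of points $z_n\in A_n$, and every weak limit of points $z_k\in A_{n_k}$, with $n_1<n_2<\dots$, belongs to $A$.

**Definition 2.2** (see [14], Definition 2.9) The sequence $(E_n,f_n)$ is *$M_C$-convergent* to $(E,f)$ if

- $E=M\text{-}\lim E_n$;
- every $z\in E$ has a recovery sequence, that is, points $z_n\in E_n$ with $z_n\to z$ and $f_n(z_n)\to f(z)$;
- if $z_n\in E_n$, $z_n\rightharpoonup z\in E$ and $\varepsilon>0$, then $f_n(z_n)\ge f(z)-\varepsilon e$ for large $n$.

**Definition 2.3** A convex problem $(E,f)$ is *regular* if $f$ is strictly $C$-convex on $E$ (the inequality in Definition 2.1 holds with $\ll$ for distinct $z,z'\in E$) and

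(L) if $z_n\rightharpoonup z$ in $E$ and $\varepsilon>0$, then $f(z_n)\ge f(z)-\varepsilon e$ for large $n$.

By metrizability, (L) means that $\{z'\in E: f(z)\le f(z')+\varepsilon e\}$ is a weak neighborhood of $z$ in $E$.

**Remark 2.4** Every $M_C$-limit satisfies (L). Given $z_k\rightharpoonup z$ in $E$, choose increasing indices $n_k$ and points $z_k'\in E_{n_k}$ with $\|z_k'-z_k\|+\|f_{n_k}(z_k')-f(z_k)\|<1/k$. Fill the remaining indices with a recovery sequence for $z$ and apply the last condition of Definition 2.2.

**Definition 2.5** An *inner approximation* of a regular problem $(E,f)$ is a sequence of convex problems $(E_n,f_n)$ which is $M_C$-convergent to $(E,f)$ and satisfies $E_n\subset E$ and, for every $\varepsilon>0$,
$$f_n\ge f-\varepsilon e\ \text{ on }E_n\quad\text{for large }n. \tag{1}$$
The problem is *stable* if $\operatorname{Eff}(E,f)=M\text{-}\lim\operatorname{Eff}(E_n,f_n)$ for every inner approximation.

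**Example 2.6** Let $Y=\mathbb R$, let $E_n=E$ be the closed unit ball of $\ell_2$, and let $a_n$ be the unit vectors.

(a) Put $f(z)=\sum_k z_k^2/k^2$ and $f_n(z)=f(z-a_n)$. Then $|f_n-f|\le3/n^2$ on $E$, and all hypotheses of [14], Theorem 3.23 are satisfied. However, the minimizers $a_n$ do not converge in norm to the minimizer $0$.

(b) Put $f(z)=\|z\|^2$ and $f_n(z)=\sum_{k\ne n}z_k^2+(z_n-1)^2/n$. Again $M_C$-convergence holds and the minimizers are $a_n$. So without a restriction such as (1), even strong convexity of the limit does not give norm convergence.

**Definition 2.7** Let $(E,f)$ be regular and let $x$ be efficient. Following [3], we call $x$ *well-posed* if $z_n\to x$ whenever $z_n\in E$, $f(z_n)\le f(x)+\varepsilon_ne$ and $\varepsilon_n\to0$. We put
$$r(x)=\inf_{y\in f(E)+\operatorname{int}C}\ \sup\{\|z-x\|:\ z\in E,\ f(z)\ll y\},$$
$$D(x)=\sup\ \limsup_{n}\ \operatorname{dist}\big(x,\operatorname{Eff}(E_n,f_n)\big),$$
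where the last supremum is taken over all inner approximations.

The function $r$ is 1-Lipschitz and vanishes at well-posed points.

The geometry of $X$ will enter through lower $\ell_1$-estimates for weakly null arrays, of the kind used in the theory of asymptotic models [7]. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real function of $(n_1,\dots,n_k)$, let $\operatorname{Lim}$ denote $\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}$. This is the limit along an ultrafilter on $\mathbb N^k$.

**Definition 2.8** We denote by $\gamma_k(X)$ the largest $\gamma\in[0,1]$ such that
$$\operatorname{Lim}\|w^1_{n_1}+\dots+w^k_{n_k}\|\ \ge\ \gamma\sum_{i=1}^k\lim_{n,\mathcal U}\|w^i_n\|$$
for all weakly null sequences $(w_n^1),\dots,(w_n^k)$ in $X$. These numbers do not increase with $k$, and we put $\gamma_\infty(X)=\inf_k\gamma_k(X)$.

**Remark 2.9** We always have $\gamma_k(X)\ge1/(2k)$. Indeed, by weak lower semicontinuity of the norm, the iterated limit for any initial partial sum is at most the one for the whole sum, and each term is a difference of two such partial sums.

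Let $T$ be Tsirelson's space in the form given in [6]. It is reflexive, and $\|\sum_{i=1}^kw_i\|\ge\frac12\sum_{i=1}^k\|w_i\|$ for successive block vectors supported after the $k$-th coordinate. A gliding hump argument gives $\gamma_\infty(T)\ge1/2$.

We recall some facts on the covering dimension of a compact metric space $Z$ (see [5], Ch. 1). The *order* of a cover is the largest number of its members having a common point.

- We have $\dim Z\le m$ iff every finite open cover has an open shrinking of order at most $m+1$, and iff $Z$ has finite open covers of order at most $m+1$ and arbitrarily small mesh.
- If $Z$ has continuous maps with fibres of arbitrarily small diameter into compact metric spaces of dimension at most $m$, then $\dim Z\le m$.
- The covering dimension of a finite dimensional compact convex set is its affine dimension.

The next lemma is the standard device behind Cellina's approximate selection theorem [2].

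**Lemma 2.10** *Let $Z$ be a compact metric space and let $U_p$ be a neighborhood of $p$, for each $p\in Z$. There are points $p_1,\dots,p_N$ and a continuous partition of unity $t_1,\dots,t_N$ on $Z$ such that, for every $p\in Z$, the set $I(p)=\{i:t_i(p)>0\}$ has the following properties:*

(i) *$p\in U_{p_i}$ for all $i\in I(p)$;*

(ii) *every nonempty $J\subset I(p)$ contains an index $j$ such that $p_i\in U_{p_j}$ for all $i\in J$;*

(iii) *$I(p)$ has at most $\dim Z+1$ elements.*

*Proof* Choose open balls $B(p,2\eta_p)\subset U_p$ and a finite cover by balls $B(p_i,\eta_{p_i})$. If $\dim Z$ is finite, shrink it to a cover of order at most $\dim Z+1$. Take a subordinate partition of unity. In (ii), choose $j\in J$ with the largest radius. □

## 3 Convergence of efficient sets and well-posedness

We begin with a parametrization of efficient points by the usual hybrid scalarization.

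**Lemma 3.1** *Let $(F,g)$ be a convex problem.*

(a) *For every $z\in F$ there is $s\in\operatorname{Eff}(F,g)$ with $g(s)\le g(z)$.*

(b) *For every $\varepsilon>0$ there is a multifunction $\Phi$ on $g(F)+C$, upper semicontinuous from the norm to the weak topology, with nonempty convex weakly compact values*
$$\Phi(y)\subset\{s\in\operatorname{Eff}(F,g):\ g(s)\le y+\varepsilon e\}.$$
*If $g$ is strictly $C$-convex on $F$, then $\Phi$ is single valued.*

*Proof* Let $(y_k)_{k\ge1}$ be dense in the closed linear span $Y_0$ of $g(F)$. Choose $\lambda_k\in K$ with $|\lambda_k(y_k)|=\|y_k\|$. Then $\lambda_0=\sum2^{-k}\lambda_k\in K$ is positive on $(C\cap Y_0)\setminus\{0\}$. Hence the minimizers of $\lambda_0\circ g$ on a nonempty set $\{z\in F:g(z)\le y\}$, which exist by weak compactness, are efficient. This proves (a).

Let $\Phi(y)$ be the set of minimizers of $\lambda_0\circ g$ on $F_y=\{z\in F:g(z)\le y+\varepsilon e\}$. Only upper semicontinuity needs proof. By weak compactness it suffices to show that $y_k'\to y$, $z_k\in\Phi(y_k')$ and $z_k\rightharpoonup z$ imply $z\in\Phi(y)$.

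Since sublevel sets are weakly closed and $C$ is closed, $z\in F_y$. Take $z_0\in F$ with $g(z_0)\le y$, any $z'\in F_y$, and $0<t<1$. For large $k$ the point $(1-t)z'+tz_0$ lies in $F_{y_k'}$. Therefore
$$\lambda_0 (g(z))\le\liminf_k\lambda_0(g(z_k))\le\lambda_0\big(g((1-t)z'+tz_0)\big).$$
Letting $t\to0$ gives $z\in\Phi(y)$. □

In Lemma 3.2 through Theorem 3.7, $(E,f)$ is a regular problem and $S=\operatorname{Eff}(E,f)$. Unless otherwise stated, $S$ carries the weak topology.

**Lemma 3.2**

(a) *$S$ is weakly compact. If $z\in E\setminus S$, then $f(z')\ll f(z)$ for some $z'\in E$.*

(b) *If $s\in S$, $z_n\in E$ and $f(z_n)\le f(s)+\varepsilon_ne$ with $\varepsilon_n\to0$, then $z_n\rightharpoonup s$.*

(c) *$\dim S\le\dim Y-1$.*

*Proof* By strict convexity, for $\lambda\in K$ the function $\lambda\circ f$ has a unique minimizer $\xi(\lambda)$ on $E$, and this point is efficient. If no $z'\in E$ satisfies $f(z')\ll f(z)$, we separate $f(z)-\operatorname{int}C$ from $f(E)+C$ and find $\lambda\in K$ with $z=\xi(\lambda)$. This gives $S=\xi(K)$ and the second assertion of (a).

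By (L), the function $(\lambda,z)\mapsto\lambda(f(z))$ is lower semicontinuous on the compact space $K\times E$. So $v(\lambda)=\min_E\lambda\circ f$ is lower semicontinuous. It is also upper semicontinuous, being an infimum of continuous functions. Thus the graph $\{(\lambda,z):\lambda(f(z))\le v(\lambda)\}$ of $\xi$ is closed. Hence $\xi$ is continuous and $S$ is compact.

In (b), write $s=\xi(\lambda)$. Every weak cluster point of $(z_n)$ minimizes $\lambda\circ f$, and so equals $s$.

For (c), suppose $\dim Y<\infty$, and fix a compatible metric on $S$ and $\delta>0$. For $p\in S$ the fibre $\xi^{-1}(p)$ is compact and convex. It therefore has a convex relatively open neighborhood $O_p\subset K$ with $\xi(O_p)\subset B(p,\delta)$. Apply Lemma 2.10 to
$$U_p=B(p,\delta)\setminus\xi(K\setminus O_p).$$
Choose $\lambda_i\in\xi^{-1}(p_i)$ and put $\ell(p)=\sum t_i(p)\lambda_i$. If $j$ is given by (ii) for $J=I(p)$, then $\ell(p)\in O_{p_j}$, so $\xi(\ell(p))$ is within $2\delta$ of $p$. The fibres of $\ell:S\to K$ thus have diameter at most $4\delta$. Consequently $\dim S\le\dim K\le\dim Y-1$. □

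**Proposition 3.3** *We have $D\le r$ on $S$. The problem is stable iff $D=0$ on $S$.*

*Proof* Let $(E_n,f_n)$ be an inner approximation and let $y\in f(E)+\operatorname{int}C$. Choose $z\in E$ and $\varepsilon>0$ with $f(z)\le y-3\varepsilon e$. A recovery sequence and Lemma 3.1(a) give, for large $n$, points $s_n\in\operatorname{Eff}(E_n,f_n)$ with $f_n(s_n)\le y-2\varepsilon e$. By (1), $f(s_n)\ll y$ for large $n$. This proves $D\le r$.

It remains to show that a weak limit $z$ of points $z_k\in\operatorname{Eff}(E_{n_k},f_{n_k})$ always belongs to $S$. Otherwise Lemma 3.2(a) gives $z'\in E$ and $\varepsilon>0$ with $f(z')\le f(z)-3\varepsilon e$. By (1) and (L), $f_{n_k}(z_k)\ge f(z)-\varepsilon e$ for large $k$. A recovery sequence for $z'$ then contradicts the efficiency of $z_k$. □

We now compute $D$. The resulting description resembles the notion of a stable value of a map in dimension theory ([8], Ch. VI).

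**Definition 3.4** An *$\varepsilon$-displacement* is a map $\pi:S\to E$, continuous from the weak to the norm topology, such that $f(\pi(s))\le f(s)+\varepsilon e$ for all $s\in S$.

Such maps exist for every $\varepsilon>0$. By (L) and Lemma 2.10 there are points $s_i\in S$ and a finite partition of unity with
$$\sum_it_i(s)f(s_i)\le f(s)+\varepsilon e\qquad\forall s\in S, \tag{2}$$
and we may take $\pi=\sum t_is_i$.

**Theorem 3.5** *For every $x\in S$,*
$$D(x)=\inf_{\varepsilon>0}\ \sup\{\operatorname{dist}(x,\pi(S)):\ \pi\text{ is an }\varepsilon\text{-displacement}\}.$$
*If $E$ is infinite dimensional, $D(x)$ is unchanged when we allow only inner approximations in which $E_n$ is a finite dimensional simplex and $f_n$ is linear.*

*Proof* Denote the right hand side by $\tau$.

*Step 1: $D(x)\le\tau$.* Suppose that an inner approximation satisfies $\limsup_n\operatorname{dist}(x,\operatorname{Eff}(E_n,f_n))>\rho>0$. Given $\varepsilon>0$, take $s_i,t_i$ as in (2). Fix $n$ such that

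- $\operatorname{dist}(x,\operatorname{Eff}(E_n,f_n))>\rho$;
- $f_n\ge f-\varepsilon e$ on $E_n$;
- all the points $f(s_i)+\varepsilon e$ belong to $f_n(E_n)+C$.

The convex hull $\Pi$ of these points is contained in $f_n(E_n)+C$. The map $\psi(s)=\sum t_i(s)f(s_i)+\varepsilon e$ is continuous from $S$ to $\Pi$, and $\psi(s)\le f(s)+2\varepsilon e$.

Let $\Phi$ be given by Lemma 3.1 for $(E_n,f_n)$ and $\varepsilon$. For each $y\in\Pi$ there is an open half-space $H_y\supset\Phi(y)$ which misses the closed ball of center $x$ and radius $\rho$. Apply Lemma 2.10 on $\Pi$ to the neighborhoods
$$U_y=\{y'\in\Pi:\ \|y'-y\|<\varepsilon,\ \Phi(y')\subset H_y\}.$$
We obtain points $y_j$ and functions $t_j'$. Choose $z_j\in\Phi(y_j)$ and put $\sigma(y)=\sum t_j'(y)z_j\in E_n$.

By (ii), the points $z_j$ with $t_j'(y)>0$ lie in a common half-space of our family. Hence $\|\sigma(y)-x\|>\rho$. By (i),
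$$f(\sigma(y))\le f_n(\sigma(y))+\varepsilon e\le\sum_jt_j'(y)y_j+2\varepsilon e\le y+3\varepsilon e .$$
Thus $\sigma\circ\psi$ is a $5\varepsilon$-displacement whose image is at distance at least $\rho$ from $x$. Therefore $\tau\ge\rho$.

*Step 2: $\tau\le D(x)$.* If $E$ is finite dimensional, Lemma 3.2(b) applied to the points $\pi(x)$ gives $\tau=0$. So let $E$ be infinite dimensional, let $\rho<\tau$, and let $(x_j)$ be dense in $E$.

Fix $n$, put $\varepsilon=1/n$, and choose an $\varepsilon$-displacement $\pi$ with $\operatorname{dist}(x,\pi(S))>\rho$. Let $\Phi$ be the single valued map of Lemma 3.1 for $(E,f)$ and $\varepsilon$. On the polytope $\Pi=\operatorname{conv}\{f(x_1),\dots,f(x_n)\}$ the map $\sigma=\pi\circ\Phi$ is norm continuous and satisfies
$$f(\sigma(y))\le y+2\varepsilon e,\qquad\|\sigma(y)-x\|>\rho .$$

We construct a linear problem whose efficient set is close to $\sigma(\Pi)$. We use the lifting to a paraboloid familiar from Delaunay triangulations. Choose a Euclidean norm $|\cdot|$ on the span of $\Pi$ with $|y|^2\le\varepsilon$ on $\Pi$. Since $\sigma$ is bounded and uniformly continuous, there is $L>0$ with
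$$\|\sigma(y)-\sigma(y')\|\le\varepsilon+L|y-y'|^2\qquad\forall y,y'\in\Pi. \tag{3}$$
Triangulate $\Pi$ by simplices of $|\cdot|$-diameter at most $h$, where $Lh^2\le\varepsilon$. Let $y_1,\dots,y_N$ be the vertices.

There are linearly independent points $z_1,\dots,z_N,x_1',\dots,x_n'$ of $E$ such that
$$\|z_i-\sigma(y_i)\|\le\varepsilon,\quad f(z_i)\le y_i+3\varepsilon e,\quad\|x_j'-x_j\|\le\varepsilon,\quad f(x_j')\le f(x_j)+\varepsilon e .$$
To find them, treat the points $\sigma(y_i)$ and $x_j$ one at a time. When a point lies in the span of those already chosen, move it slightly towards a point of $E$ outside that span.

Let $E_n$ be the convex hull of the chosen points, and let $f_n:X\to Y$ be a continuous linear map with
$$f_n(z_i)=y_i+(3\varepsilon+|y_i|^2)e,\qquad f_n(x_j')=f(x_j)+5\varepsilon e .$$
We have $f_n\ge f$ at the vertices of $E_n$, hence on $E_n$. Given $z\in E$, choose $j(n)\le n$ with $x_{j(n)}\to z$. The corresponding vertices $x'_{j(n)}\in E_n$ form a recovery sequence. Since $E$ is weakly closed and (L) holds, $(E_n,f_n)$ is an inner approximation.

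For $y\in\Pi$ let $\kappa_i(y)$ be its barycentric coordinates in the triangulation, and put $\zeta(y)=\sum\kappa_i(y)z_i$. Then $f_n(\zeta(y))\le y+4\varepsilon e$.

Let the convex combination $z=\sum\alpha_iz_i+\sum\alpha_j'x_j'$ be efficient for $(E_n,f_n)$. Replacing $x_j'$ by $\zeta(f(x_j))$ lowers $f_n(z)$ by at least $\alpha_j'\varepsilon e$. Hence all $\alpha_j'$ vanish. Put $y=\sum\alpha_iy_i$. Since also $y=\sum\kappa_i(y)y_i$,
$$f_n(z)-f_n(\zeta(y))=\Big(\sum_i\alpha_i|y_i-y|^2-\sum_i\kappa_i(y)|y_i-y|^2\Big)e .$$
By efficiency the coefficient of $e$ is not positive, so $\sum\alpha_i|y_i-y|^2\le h^2$. Now (3) gives
$$\|z-\sigma(y)\|\le2\varepsilon+Lh^2\le3\varepsilon .$$
Thus $\operatorname{dist}(x,\operatorname{Eff}(E_n,f_n))\ge\rho-3/n$, which proves both assertions. □

**Theorem 3.6** *Let $m=\dim S\in\{0,1,\dots,\infty\}$. For every $x\in S$,*
$$\tfrac19\,\gamma_{m+1}(X)\,r(x)\le D(x)\le r(x).$$
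*If $X$ is a Hilbert space and $m$ is finite, then*
$$r(x)\le\sqrt{m+1}\;D(x).$$
*In particular, if $\dim Y=d<\infty$, then $r\le18d\,D$ for every $X$, and $r\le\sqrt d\,D$ when $X$ is a Hilbert space.*

*Proof* The upper bound for $D$ is Proposition 3.3. The last sentence follows from the other assertions by Lemma 3.2(c) and Remark 2.9.

For the lower bounds we translate so that $x=0$. We may suppose $r(0)>0$. Fix $0<\rho<r(0)$ and $\varepsilon,\delta>0$. By the definition of $r$, for each $s\in S$ there are points $z_n(s)\in E$ with
$$f(z_n(s))\le f(s)+\tfrac\varepsilon ne,\qquad\|z_n(s)\|>\rho .$$
By Lemma 3.2(b), $z_n(s)\rightharpoonup s$.

Choose a weak neighborhood $U_s$ of $s$ in $S$ such that:

- $f(s)\le f(s')+\varepsilon e$ for all $s'\in U_s$;
- if $\|s\|>\rho/3$, some functional of norm one is greater than $\rho/3$ on $U_s$;
- if $X$ is a Hilbert space, $\langle s,s'\rangle>-\delta$ for all $s'\in U_s$.

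Lemma 2.10 gives points $s_1,\dots,s_N$ and functions $t_1,\dots,t_N$. For every $\mathbf n=(n_1,\dots,n_N)$ the map
$$\pi_{\mathbf n}(s)=\sum_it_i(s)\,z_{n_i}(s_i)$$
is a $2\varepsilon$-displacement. As $E$ is bounded, the functions $\|\pi_{\mathbf n}(\cdot)\|$ are equicontinuous on the compact space $S$. So they converge uniformly, along the ultrafilter defining $\operatorname{Lim}$, to
$$\nu(s)=\operatorname{Lim}\|\pi_{\mathbf n}(s)\| .$$
By Theorem 3.5 it suffices to bound $\nu$ from below, independently of $\varepsilon$. Fix $s$ and write $t_i$, $I$, $\nu$ for $t_i(s)$, $I(s)$, $\nu(s)$.

Suppose first that $X$ is a Hilbert space. For distinct $i,j\in I$, property (ii) with $J=\{i,j\}$ gives
$$\operatorname{Lim}\langle z_{n_i}(s_i),z_{n_j}(s_j)\rangle=\langle s_i,s_j\rangle>-\delta .$$
By (iii),
$$\nu^2\ge\rho^2\sum_{i\in I}t_i^2-\delta\ge\frac{\rho^2}{m+1}-\delta .$$
Letting $\delta\to0$ and $\rho\to r(0)$ proves the Hilbert space estimate.

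In the general case put
$$b=\sum_{i\in I}t_is_i,\qquad J=\{i\in I:\|s_i\|>\rho/3\},\qquad\theta=\sum_{i\in I\setminus J}t_i .$$
Weak lower semicontinuity of the norm gives $\nu\ge\|b\|$. By (ii), a single functional of norm one exceeds $\rho/3$ at all $s_i$ with $i\in J$. Hence
$$\nu\ge\|b\|\ge(1-\theta)\frac\rho3-\theta\frac\rho3 . \tag{4}$$
The sequences $w_n^i=z_n(s_i)-s_i$ are weakly null, and $\|w_n^i\|\ge2\rho/3$ for $i\in I\setminus J$. By (iii),
$$2\nu\ge\nu+\|b\|\ge\operatorname{Lim}\Big\|\sum_{i\in I}t_iw^i_{n_i}\Big\|\ge\gamma_{m+1}(X)\,\frac{2\rho}3\,\theta . \tag{5}$$
Using (4) when $\theta\le1/3$ and (5) otherwise, we obtain $\nu\ge\gamma_{m+1}(X)\rho/9$. □

**Theorem 3.7** *If the well-posed points are norm dense in $S$, then $(E,f)$ is stable. The converse holds under each of the following assumptions:*

(a) *$Y$ is finite dimensional;*

(b) *$S$ has finite covering dimension in the weak topology;*

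(c) *$\gamma_\infty(X)>0$, for instance $X$ is Tsirelson's space.*

*Proof* If the well-posed points are dense, the Lipschitz function $r$ vanishes on $S$. Proposition 3.3 then gives stability.

Conversely, let the problem be stable. Each assumption gives $\gamma_{m+1}(X)>0$, so $r=0$ on $S$ by Theorem 3.6. Let $G_k$ be the set of those $s\in S$ for which there is $y\gg f(s)$ with
$$\operatorname{diam}\{z\in E:f(z)\ll y\}<1/k .$$
By continuity of $f$, the set $G_k$ is norm open in $S$. It is also norm dense. Indeed, every ball centered at a point of $S$ contains a nonempty set $\{z\in E:f(z)\ll y\}$, and such a set meets $S$ by Lemma 3.1(a).

Since $S$ is norm closed, Baire's theorem shows that $\bigcap_kG_k$ is dense in $S$. Every point of this intersection is well-posed. □

We now show that the dependence on the dimension cannot be removed.

**Definition 3.8** A normalized basic sequence $(g_i)$ in $X$ is *averaging* if
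$$\beta_k=\frac1k\sup\Big\{\Big\|\sum_{i\in F}g_i\Big\|:\ F\text{ has at most }k\text{ elements}\Big\}\longrightarrow0 .$$

An averaging sequence is weakly null. Moreover,
$$\Big\|\sum_iw_ig_i\Big\|\le\beta_k\qquad\text{if }0\le w_i\le\frac1k\text{ and }\sum_iw_i\le1. \tag{6}$$
Indeed, a finitely supported $w$ of this kind is a convex combination of vectors $k^{-1}\mathbf 1_F$, where $F$ has at most $k$ elements.

For an orthonormal sequence $\beta_k=k^{-1/2}$. In a superreflexive space every normalized basic sequence satisfies $\|\sum w_ig_i\|\le M(\sum|w_i|^p)^{1/p}$ for some $M$ and some $p>1$ (see [9]). Hence every infinite dimensional superreflexive space contains an averaging sequence.

**Theorem 3.9** *Suppose that $X$ contains an averaging sequence, whose coordinate functionals have norm at most $c$. Let $d\in\{1,2,\dots,\infty\}$ with $d\le\dim Y$. Then there is a regular problem $(E,f)$, with $f$ quadratic and sequentially weak-to-norm continuous, whose efficient set $S$ is norm compact, has dimension $d-1$, and satisfies*
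$$r(x)\ge\frac1c,\qquad D(x)\le\beta_k$$
*for every $x\in S$ and every positive integer $k\le d$.*

*Proof* Split the averaging sequence into two subsequences $(b_j)_{j\ge0}$ and $(a_i)_{i\ge1}$. Extend the coordinate functionals $b_j^*$, $a_i^*$ to $X$ with norm at most $c$. Put
$$(z|z')=\sum_{j\ge0}2^{-j}b_j^*(z)b_j^*(z')+\sum_{i\ge1}2^{-i}a_i^*(z)a_i^*(z'),\qquad|z|=(z|z)^{1/2}.$$
The seminorm $|\cdot|$ is weakly sequentially continuous, and it is a norm on the closed span $X_0$ of the sequence.

Let $u_0=2e$. Choose $u_j\in Y$ with $\|u_j\|\le2^{-j}$ for $1\le j<d$, so that the family $(u_j)_{0\le j<d}$ is linearly independent. Define
$$f(z)=|z|^2e-2\sum_{0\le j<d}2^{-j}b_j^*(z)u_j,\qquad q(\lambda)=\sum_{0\le j<d}\lambda(u_j)b_j\quad(\lambda\in K).$$
The map $f$ is $C$-convex on $X$, strictly $C$-convex on $X_0$, and sequentially weak-to-norm continuous. We have
$$\lambda(f(z))=|z|^2-2(z|q(\lambda)).$$

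The set $q(K)$ is norm compact and convex. Its affine dimension is $d-1$, because the $u_j$ are independent and $K$ separates the points of $Y$. Since $b_0^*(q(\lambda))=2$, we have $|q(\lambda)|\ge2$, and $q\mapsto q/|q|$ is a homeomorphism of $q(K)$ onto a norm compact set $P$.

Take a sequence $(p_i)$ in $P$ all of whose tails are dense, and put
$$E=\overline{\operatorname{conv}}\{p_i+a_i:\ i\ge1\}.$$
As $a_i\rightharpoonup0$, the set $E$ contains $P$, and it is weakly compact by Krein's theorem. So $(E,f)$ is regular. Since $E\subset\overline{\operatorname{conv}}P+\overline{\operatorname{conv}}\{a_i\}$, every $z\in E$ has the form
$$z=z'+\sum_iw_ia_i,\qquad z'\in\overline{\operatorname{conv}}P,\quad w_i=a_i^*(z)\ge0,\quad\sum_iw_i\le1 . \tag{7}$$

We first determine the efficient set. For $p\in P$ and each $i$, the inequality
$$2(1-(z|p))\ge a_i^*(z)\,|p_i-p|^2$$
holds at every point $z=p_j+a_j$. Both sides are continuous and affine in $z$, so it holds on $E$. If $p=q(\lambda)/|q(\lambda)|$ and $z\in E$, it follows that
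$$\begin{aligned}\lambda(f(z))-\lambda(f(p))&=|z-p|^2+2\big(|q(\lambda)|-1\big)\big(1-(z|p)\big)\\&\ge|z-p|^2+a_i^*(z)\,|p_i-p|^2 .\end{aligned} \tag{8}$$
Thus $p$ minimizes $\lambda\circ f$ on $E$. By the proof of Lemma 3.2, $S=P$.

Next we estimate $r$. Fix $x\in P$. A nonempty set $\{z\in E:f(z)\ll y\}$ contains a point $p\in P$, by Lemma 3.1(a). A subsequence of $(p_i+a_i)$ converges weakly to $p$, so this set also contains some $p_i+a_i$. Since $a_i^*(p_i+a_i-x)=1$, we obtain $r(x)\ge1/c$.

Finally we estimate $D$. Fix an integer $k\le d$ and $\delta>0$. Every relative neighborhood of a point of the convex set $q(K)$ contains a $(k-1)$-simplex. Hence there is a compact set $Z\subset P$ of dimension $k-1$ with $\|p-x\|<\delta$ for $p\in Z$.

On the compact set $\overline{\operatorname{conv}}P$ the distances given by $|\cdot|$ and $\|\cdot\|$ are uniformly equivalent. We can therefore choose $\varepsilon>0$ such that

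- $|z'-p|^2\le\varepsilon$ implies $\|z'-p\|<\delta$, for $z',p\in\overline{\operatorname{conv}}P$;
- $Z$ has no finite open cover of order at most $k-1$ and $|\cdot|$-mesh at most $2\sqrt{k\varepsilon}$.

Let $\pi$ be any $\varepsilon$-displacement. By (8),
$$|\pi(p)-p|^2+a_i^*(\pi(p))\,|p_i-p|^2\le\varepsilon\qquad\forall p\in P,\ \forall i .$$
So the relatively open sets
$$V_i=\{p\in Z:\ a_i^*(\pi(p))>1/k\}$$
have $|\cdot|$-diameter at most $2\sqrt{k\varepsilon}$. By (7), no point belongs to $k$ of them. They therefore cannot cover $Z$.

Take $p\in Z\setminus\bigcup_iV_i$ and write $z=\pi(p)$ as in (7). All $w_i$ are at most $1/k$, so (6) gives $\|\sum w_ia_i\|\le\beta_k$. By orthogonality, $|z'-p|^2\le|z-p|^2\le\varepsilon$. Consequently
$$\|\pi(p)-x\|\le\beta_k+\|z'-p\|+\|p-x\|\le\beta_k+2\delta .$$
Theorem 3.5 yields $D(x)\le\beta_k$. □

**Corollary 3.10** *Let $X$ be an infinite dimensional Hilbert space and let $\dim Y=d<\infty$. There is a regular problem with $r=1$ and $D=1/\sqrt d$ at every efficient point. Thus the constant $\sqrt d$ in Theorem 3.6 is optimal for every cone $C$ under consideration.*

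*Proof* Theorem 3.9, applied to an orthonormal sequence, gives $r\ge1$ and $D\le1/\sqrt d$. By Theorem 3.6 both are equalities. □

**Remark 3.11** For the problems of Theorem 3.9, condition (1) is automatic: every sequence of convex problems with $E_n\subset E$ which is $M_C$-convergent to $(E,f)$ is an inner approximation.

Otherwise there would be $\varepsilon>0$ and points $z_k\in E_{n_k}$, with $z_k\rightharpoonup z$, at which $f_{n_k}(z_k)\ge f(z_k)-\varepsilon e$ fails. Since $f(z_k)\to f(z)$, completing $(z_k)$ with a recovery sequence for $z$ would contradict Definition 2.2.

**Theorem 3.12** *Let $X$ be an infinite dimensional superreflexive space or, more generally, a Banach space containing an averaging sequence. The following assertions are equivalent:*

(i) *$Y$ is finite dimensional;*

(ii) *in every stable regular problem the well-posed points are norm dense in the efficient set;*

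(iii) *every stable regular problem has at least one well-posed efficient point.*

*Proof* By Theorem 3.7, (i) implies (ii). Efficient sets are nonempty, so (ii) implies (iii).

If $Y$ is infinite dimensional, apply Theorem 3.9 with $d=\infty$. Then $D\le\inf_k\beta_k=0$ on the efficient set, so the problem is stable by Proposition 3.3. Since $r\ge1/c$ there, none of its efficient points is well-posed. □
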